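# Plausible Deniability with a Constant Number of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausibly deniable SGD (PD-SGD) obtains differential privacy without clipping by testing each noisy gradient against all $m$ mini-batches. An update therefore costs a full pass over the data. We ask how many batches a privacy test has to look at.

We show that with $r$ gradients per step, the best $\delta$ for a run of $K$ steps is $K\varepsilon\,\big(\Theta(r)/(m\varepsilon)\big)^r$. This holds in the range $\delta\ll\varepsilon/m$, for $K$ up to nearly $(m\varepsilon)^2$. The optimum is attained by unclipped noisy SGD that skips steps whose sample variance is large. The lower bound covers every algorithm that makes progress when nearly all batches agree, even one with unlimited memory.

## 1 Introduction

Bao et al. [4] proposed to train private models by rejection instead of clipping. Their algorithm, PD-SGD, adds noise to the gradient of one seed batch and keeps the result only if enough other batches could have produced it. The guarantee needs no bound on the gradients. However, the test computes up to $m$ gradients in order to use one.

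This paper determines how much of that work is necessary. Suppose a step may compute only $r$ gradients. It cannot tell a common gradient from a rare one that it happened to draw $r$ times, so it will sometimes release a rare gradient. The questions are whether this is the only cost of sampling over a long run, and whether an algorithm that remembers past outliers can avoid it.

We show that it is the dominant cost for almost $m^2$ steps, and that memory does not help. Our test computes the mean and variance of $r$ sampled gradients, and releases the noisy mean with a probability that decays with the variance. The $r$-th root of its output density moves by $O(1/m)$ in $L^r$ when one batch changes. This bounds the $r$-th moment of the truncated privacy loss, which is enough for sharp composition. The lower bound draws outliers from a Chinese restaurant process.

In summary, let $0\le u<2$ and $v>1$, with $u+v$ not an integer. Running $m^u$ steps at constant $\varepsilon$ and $\delta=m^{-v}$ takes **exactly $\lceil u+v\rceil$ gradients per step**. When the gradients lie in a ball whose radius is the noise scale, wherever its center is, the updates are exactly those of noisy mini-batch SGD and every computed gradient is used.

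## 2 Background & Related Works

**Differential privacy.** Distributions $P,Q$ are $(\varepsilon,\delta)$-indistinguishable if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$ [9]. DP-SGD [1] achieves this by clipping gradients and adding noise.

**PD-SGD.** A batch $B$ has gradient $g(B)\in\mathbb R^d$. Its noisy gradient has density $p(y|B)=\varphi_\sigma(y-g(B))$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$. For $\alpha>1$, Bao et al. [4] count alternatives to the seed in three ways:

- *Simple counting* counts batches whose likelihood is within a factor $\alpha$ of the seed's.
- *Bin counting* counts batches with the same value of $\lfloor\log_\alpha p(y|B)\rfloor$ as the seed.
- *Clique counting* takes the largest set containing the seed whose likelihoods are pairwise within a factor $\alpha$.

The count is compared with a noisy threshold, and a ceiling caps the passing probability. Such tests originate with Bindschaedler et al. [6].

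**Privacy from sampling.** Sampling records and suppressing items with few exact copies is differentially private [12, 20, 5]. With a sample of constant size and threshold $r$, Lemma 2 of Bharadwaj and Cormode [5] already gives a one-step $\delta$ of order $m^{-r}$. Amplification by subsampling [3], applied to the test of [4] with very little threshold noise, gives the same order. So the one-step exponent is not new.

These bounds grow at least like $\varepsilon^{-(r-1)}$ as $\varepsilon$ shrinks, and advanced composition [9] needs them at about $\varepsilon/\sqrt K$. That route loses a factor $K^{(r-1)/2}$ in $\delta$, and the $r$ it requires is unbounded as $K$ approaches $m^2$. We remove this loss and prove a matching lower bound for the whole run. Blanc [7] shows that about $m^2$ constant-size subsampling queries generalize, through an average-case stability notion for outputs of few bits.

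**Aggregation without clipping.** FriendlyCore [18] removes outliers before averaging. It underlies private optimizers [2, 13], of which the mini-batch version [13] reads $\Omega(\log(1/\delta)/\varepsilon)$ users per step. Hot PATE [8] and consensus sampling [11] aggregate distributions using a whole ensemble. Vyas et al. [19] use the geometric mean of two densities to suppress outputs that only one model supports, and our test builds on that idea.

**Techniques.** The distance between $r$-th roots of densities appears in Matusita [14]. Our composition proof adapts the truncation argument of Fuk and Nagaev [10]. Our lower bound is a resampling argument in the style of fingerprinting with beta priors [17]. Instances with one heavy item and many rare ones also appear in lower bounds for private sampling [16].

## 3 Privacy Tests with a Gradient Budget

### 3.1 Neighboring Runs

A run has $K$ steps. Each step receives a list of batches, which may depend on earlier outputs, and outputs a vector or the rejection symbol $\perp$. The *transcript* is the sequence of all outputs, including rejections.

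Two runs are *neighbors* if, after every history, one has $m$ batches and the other's list is obtained by replacing or adding one batch. The uniform distributions on the two lists are then within total variation distance $1/m$. An algorithm is *$(\varepsilon,\delta)$-private* if neighboring runs have $(\varepsilon,\delta)$-indistinguishable transcripts.

This covers the multi-step batch game of [4, Appendix B.3], where the advantage is at most the total variation distance between transcripts. It also covers replacing one example in a dataset that is randomly repartitioned at each step, by conditioning on the partitions.

### 3.2 Sampled Tests & Corroboration Criterion

An *$r$-gradient test* draws $B_1,\dots,B_r$ independently from a distribution $\pi$ on batches, normally the uniform one. It then releases a vector or rejects. Let $w(y;B_1,\dots,B_r)$ be the sub-probability density of the release, averaged over orderings of the batches. Define

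$$F_\pi(y)=\mathbb E\,w(y;B_1,\dots,B_r),\qquad F_\pi(y|B)=\mathbb E\,w(y;B,B_2,\dots,B_r).$$

**Definition 1.** *The test satisfies the* corroboration criterion *with constant $\kappa\ge1$ if $\int w\,dy\le\frac12$ for all $B_1,\dots,B_r$, and for every finitely supported $\pi$, batch $B$ and output $y$,*

$$F_\pi(y|B)\le\kappa\,p(y|B)^{1/r}\,\big(2F_\pi(y)\big)^{1-1/r}.\tag{1}$$

Thus one batch can promote an output only if the test was already somewhat likely to produce it.

### 3.3 Responsiveness

For the lower bound we allow much more general algorithms. A *stream* is an array $x=(x_{t,i})_{t\le K,\,i\le m}$, where $x_{t,i}\in\mathbb R^d$ is the gradient of batch $i$ at step $t$. At step $t$ the algorithm adaptively reads entries of row $x_t$ and outputs $y_t$. It may remember everything, and it may read earlier rows for free. We use privacy only for streams that differ in one column.

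An algorithm that always rejects is private, so we need a minimal notion of utility.

**Definition 2.** *Let $n<m/2$ and $a>0$. An algorithm is* $(r,a,n)$-responsive *if the following holds for some finite $R$. Take any stream in which each row $x_t$ has at least $m-n$ entries equal to a common vector $c_t$. Call step $t$ a* success *if it reads at most $r$ entries of $x_t$ and $\|y_t-c_t\|\le R$. Then the expected number of successes is at least $aK$.*

The other steps may read all $m$ gradients.

## 4 PD-SGD with a Variance Test

### 4.1 Privacy Testing

Let $g_j=g(B_j)$, $\bar g=\frac1r\sum_j g_j$ and $V=\frac1r\sum_j\|g_j-\bar g\|^2$. Since $\frac1r\sum_j\|y-g_j\|^2=\|y-\bar g\|^2+V$, the geometric mean of the likelihoods is

$$\prod_{j=1}^r p(y|B_j)^{1/r}=e^{-V/(2\sigma^2)}\,\varphi_\sigma(y-\bar g).\tag{2}$$

The **variance test** caps the mass of this density at one half:

$$w(y;B_1,\dots,B_r)=\min\big\{\tfrac12,\;e^{-V/(2\sigma^2)}\big\}\,\varphi_\sigma(y-\bar g).\tag{3}$$

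It can be run as a PD-SGD test. Pick a uniform seed among the $r$ batches, draw its noisy gradient $y$, and pass with probability $w(y;B_1,\dots,B_r)\big/\frac1r\sum_jp(y|B_j)$. This ratio is at most one by the AM–GM inequality.

We also analyze **sampled counting tests**. These draw $y\sim p(\cdot|B_1)$ and apply one of the three counts of [4] to $B_1,\dots,B_r$, counting repeated draws separately. They pass with probability $\frac12$ if the count is $r$, and otherwise reject. They use no threshold noise.

None of these tests is private on its own sample, since moving one gradient far away drives the passing probability to zero. Generic amplification by subsampling therefore gives only $\delta\approx r/(2m)$ per step.

### 4.2 Algorithm

It is simpler to sample (3) directly.

```
Algorithm 1  PD-SGD with the variance test

Input: m batches, steps K, sample size r ≥ 2, noise scale σ, learning rate η
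for t = 1, ..., K do
    with probability 1/2: skip this step                     // ceiling
    draw B_1, ..., B_r uniformly, with replacement
    compute their gradients at θ, with mean ḡ and variance V
    with probability min{1, 2 exp(−V / (2σ²))}:              // privacy test
        θ ← θ − η (ḡ + Z),  where Z ~ N(0, σ² I)
end for
```

### 4.3 Algorithmic Complexity

A step computes at most $r$ batch gradients and stores only their sum and the sum of their squared norms. The ceiling coin is flipped before any gradient is computed. No per-example gradients are needed, so the loss need not be decomposable.

### 4.4 Privacy & Utility

The variance test satisfies Definition 1 with $\kappa=1$. The sampled counting tests satisfy it with $\kappa=5^{r-1}\alpha^3$ (Lemma 1).

**Theorem 1.** *Let $r\ge2$, and let every step use an $r$-gradient test that satisfies the corroboration criterion with constant $\kappa$.*

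*(a) The transcripts of neighboring runs are within total variation distance $3\kappa r\sqrt K/m$.*

*(b) If $0<\varepsilon\le1$ and $K\le(m\varepsilon)^2/(180\kappa^2r^2)$, the run is $(\varepsilon,\delta)$-private with*

$$\delta=\varepsilon\cdot\max\left\{K\Big(\frac{6\kappa r}{m\varepsilon}\Big)^{r},\ \exp\Big(-\frac{(m\varepsilon)^2}{180\kappa^2r^2K}\Big)\right\}.$$

The bounds do not depend on the loss, the dimension or $\sigma$. The second term corresponds to $\varepsilon=O\big(\kappa r\sqrt{K\ln(1/\delta)}/m\big)$, the form of the DP-SGD guarantee at sampling rate $r/m$ with a constant noise multiplier. For example, with $m=10^6$, $r=4$ and $K=10^7$, Algorithm 1 is $(1,\,4\cdot10^{-12})$-private.

The choice of $\sigma$ affects only utility. If the batch gradients lie in a ball of radius $\sigma$, the updates are exactly unbiased. If they only have variance $s^2\le\sigma^2$, the bias is at most $s^2/\sigma$ (Lemma 5).

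## 5 Optimality

The first term in Theorem 1(b) is unavoidable.

**Theorem 2.** *Let $r\ge1$, $0<\varepsilon\le1$ and $2r/\varepsilon\le n<m/2$. Every $(r,a,n)$-responsive, $(\varepsilon,\delta)$-private algorithm has*

$$\delta\ \ge\ \frac{a\varepsilon}{10m}\,\min\left\{2,\ \frac{nK\,r!}{(16m\varepsilon)^r}\right\}.$$

Some cap is needed in this bound. An algorithm that picks one random column and publishes it is responsive with $r=1$ and is $(0,1/m)$-private.

**Corollary 1.** *Let $0<\varepsilon\le1$.*

*(a) Suppose $r\ge2$, $m\varepsilon\ge16r^2$ and $K\le(m\varepsilon)^2/(180r^3\ln(m\varepsilon))$. Let $\delta^*$ be the infimum of $\delta$ over $(r,\frac14,\lfloor\frac m{4r}\rfloor)$-responsive, $(\varepsilon,\delta)$-private algorithms. Then*

$$\min\left\{\frac{\varepsilon}{20m},\ K\varepsilon\Big(\frac{r}{1200\,m\varepsilon}\Big)^r\right\}\ \le\ \delta^*\ \le\ K\varepsilon\Big(\frac{6r}{m\varepsilon}\Big)^r,$$

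*and Algorithm 1 attains the upper bound.*

*(b) Fix $\varepsilon$, $0\le u<2$ and $v>1$ with $u+v\notin\mathbb Z$. Let $K=\lfloor m^u\rfloor$ and let $m$ be large. Algorithm 1 is $(\varepsilon,m^{-v})$-private with $r=\lceil u+v\rceil$. For smaller $r$, no $(r,a,n)$-responsive algorithm with $a$ and $n/m$ bounded away from zero is $(\varepsilon,m^{-v})$-private.*

## 6 Conclusions

At inverse-polynomial $\delta$, a privacy test needs only a constant number of alternatives. Each additional gradient divides $\delta$ by a factor of order $m\varepsilon$, and neither adaptivity nor memory improves this rate. For fixed $r$ and $\alpha$, the three counts of Bao et al. attain the same rate once their alternatives are sampled.

The results have limitations. We ran no experiments, and our constants are vacuous for the few dozen batches used in the experiments of [4]. The lower bound concerns the full transcript with fresh gradients at each step, as in their multi-step game. It does not concern the final model for a fixed loss. Finally, we optimize gradients per step. Methods that average large samples can add less noise and may need fewer gradients in total.

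## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

[2] H. Asi and D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. *AISTATS*, 2024.

[3] B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

[4] W. Bao, S. Jin, H. Abdullah, A. C. A. Nascimento, V. Bindschaedler, and Y. Cai. Deep learning with plausible deniability. *NeurIPS*, 2025.

[5] A. Bharadwaj and G. Cormode. Sample and threshold differential privacy: Histograms and applications. arXiv:2112.05693.

[6] V. Bindschaedler, R. Shokri, and C. A. Gunter. Plausible deniability for privacy-preserving data synthesis. *PVLDB*, 10(5), 2017.

[7] G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

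[8] E. Cohen, B. Cohen-Wang, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132.

[9] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9, 2014.

[10] D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 16, 1971.

[11] A. T. Kalai, Y. T. Kalai, and O. Zamir. Consensus sampling for safer generative AI. arXiv:2511.09493.

[12] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy. *ASIACCS*, 2012.

[13] A. Lowy, D. Liu, and H. Asi. Faster algorithms for user-level private stochastic convex optimization. arXiv:2410.18391.

[14] K. Matusita. On the notion of affinity of several distributions and some of its applications. *Ann. Inst. Statist. Math.*, 19, 1967.

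[15] J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

[16] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

[17] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[18] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.

[19] N. Vyas, S. Kakade, and B. Barak. On provable copyright protection for generative models. *ICML*, 2023.

[20] W. Zhu, P. Kairouz, B. McMahan, H. Sun, and W. Li. Federated heavy hitters discovery with differential privacy. *AISTATS*, 2020.

## Road Map

- **Appendix A** lists the notation.
- **Appendix B** states the lemmas behind Theorem 1.
- **Appendix C** bounds the rejection rate and the bias.
- **Appendix D** contains all proofs.

## A Symbols

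| Symbol | Meaning | Where |
|---|---|---|
| $p(y\vert B)$ | Density of the noisy gradient of $B$ | Section 2 |
| $m,\ K$ | Numbers of batches and steps | Section 3.1 |
| $r$ | Gradients per step | Section 3.2 |
| $w,\ F_\pi$ | Release density given the sample, and its average | Section 3.2 |
| $\kappa$ | Corroboration constant | Section 3.2 |
| $a,\ n$ | Success rate and number of outliers | Section 3.3 |
| $\bar g,\ V$ | Sample mean and variance | Section 4.1 |

## B Privacy: Tests, Moments & Composition

### B.1 Privacy Testing

**Lemma 1.** *The variance test satisfies Definition 1 with $\kappa=1$. Each sampled counting test satisfies it with $\kappa=5^{r-1}\alpha^3$.*

We identify distributions on $\mathbb R^d\cup\{\perp\}$ with their densities with respect to Lebesgue measure plus a unit atom at $\perp$. Put

$$D_r(P,Q)=\|P^{1/r}-Q^{1/r}\|_r .$$

**Lemma 2.** *Let a test satisfy Definition 1 with $r\ge2$. Let $P,Q$ be its output distributions under finitely supported $\pi,\pi'$ with $\mathrm{TV}(\pi,\pi')\le1/m$. Then $D_r(P,Q)\le9\kappa/(4m)$.*

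### B.2 Composition

The privacy loss can be infinite when $D_r$ is small, so we truncate it.

**Lemma 3.** *Let $r\ge2$ and $D_r(P,Q)\le3\mu/(4r)$. Under $P$, let $L=\ln(P/Q)$ and $Z=\min\{L,1\}$. Then*

$$\mathbb E|Z|^r\le\mu^r,\qquad\mathbb EZ\le\mu^2,\qquad\int\sqrt{PQ}\ge1-\mu^2/2.$$

**Lemma 4.** *Let $r\ge2$. Suppose that after every history, the next outputs of two $K$-step processes satisfy $D_r\le3\mu/(4r)$. Then the transcripts are within total variation distance $\mu\sqrt K$. If $0<\varepsilon\le1$ and $K\le\varepsilon^2/(20\mu^2)$, they are $(\varepsilon,\delta)$-indistinguishable with*

$$\delta=\varepsilon\max\big\{K(2\mu/\varepsilon)^r,\ e^{-\varepsilon^2/(20K\mu^2)}\big\}.$$

## C Which Steps Pass the Test?

**Lemma 5.** *Consider one step of Algorithm 1, with output $y$. Let $g^\circ=\mathbb E\,g(B)$ and $s^2=\mathbb E\|g(B)-g^\circ\|^2$.*

*(a) If all batch gradients lie in a ball of radius $\sigma$, only the ceiling coin can reject.*

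*(b) If $s\le\sigma$, then $\Pr(y\ne\perp)\ge\frac14$ and $\big\|\mathbb E[y\mid y\ne\perp]-g^\circ\big\|\le s^2/\sigma$.*

## D Proofs

### D.1 Proofs for Privacy Testing

*Proof of Lemma 1.* All the tests pass with probability at most $\frac12$, so it remains to check (1).

For the variance test, (2) and (3) give $w\le\prod_jp(y|B_j)^{1/r}\le2w$. Let $U=\mathbb E_{B'\sim\pi}\,p(y|B')^{1/r}$. By independence, $F_\pi(y|B)\le p(y|B)^{1/r}U^{r-1}$ and $U^r\le2F_\pi(y)$. This is (1) with $\kappa=1$.

The three counts share two properties. If the count is $r$, every likelihood is within a factor $\alpha$ of the seed's. If all likelihoods lie in one bin $[\alpha^k,\alpha^{k+1})$, the count is $r$.

Fix $y$ and $B$. Write $\ell=p(y|B)$ and $I=[\alpha^{-2}\ell,\alpha^2\ell]$, and let $q$ be the $\pi$-mass of batches with likelihood in $I$. If a sample containing $B$ passes, the seed's likelihood is at most $\alpha\ell$ and all likelihoods lie in $I$. Hence

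$$F_\pi(y|B)\le\alpha\ell\,q^{r-1}.$$

The interval $I$ meets at most five bins, so its intersection with one of them has mass at least $q/5$. Hence

$$2F_\pi(y)\ge\alpha^{-2}\ell\,(q/5)^r.$$

Therefore $\ell^{1/r}(2F_\pi(y))^{1-1/r}\ge\alpha^{-2}\ell\,(q/5)^{r-1}$, and (1) holds with $\kappa=5^{r-1}\alpha^3$. □

*Proof of Lemma 2.* Write $\pi'-\pi=q(\pi_+-\pi_-)$, where $q\le1/m$ and $\pi_\pm$ are probability distributions. Let $p_\pm(y)=\mathbb E_{\pi_\pm}p(y|B)$ and $\pi_s=(1-s)\pi+s\pi'$.

Fix $y\in\mathbb R^d$. The function $f(s)=F_{\pi_s}(y)$ is a polynomial that is nonnegative on $[0,1]$. By the symmetry of $w$, then (1) and Jensen's inequality,

$$f'(s)=rq\Big(\mathbb E_{\pi_+}F_{\pi_s}(y|B)-\mathbb E_{\pi_-}F_{\pi_s}(y|B)\Big)\le rq\kappa\,p_+(y)^{1/r}\,(2f(s))^{1-1/r}.$$

So for every $\xi>0$, the derivative of $(f+\xi)^{1/r}$ is at most $2^{1-1/r}q\kappa\,p_+(y)^{1/r}$. Integrating and letting $\xi\to0$ bounds $f(1)^{1/r}-f(0)^{1/r}$ by the same quantity. Exchanging $\pi$ and $\pi'$ gives the reverse bound with $p_-$. Thus

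$$\int_{\mathbb R^d}\big|F_\pi^{1/r}-F_{\pi'}^{1/r}\big|^r\le2^{r-1}(q\kappa)^r\int(p_++p_-)=(2q\kappa)^r.$$

Next consider $\perp$. The two samples can be coupled to differ with probability at most $rq$, and the rejection probability given a sample lies in $[\frac12,1]$. So $P(\perp)$ and $Q(\perp)$ are at least $\frac12$ and differ by at most $rq/2$. The derivative of $t^{1/r}$ on $[\frac12,1]$ is at most $2^{1-1/r}/r$, so $\perp$ contributes at most $q^r/2$ to $D_r^r$.

Finally, $(2\kappa)^r+\frac12\le(9\kappa/4)^r$ for $r\ge2$ and $\kappa\ge1$. □

### D.2 Proofs for Composition

*Proof of Lemma 3.* Let $A=P^{1/r}$, $C=Q^{1/r}$ and $\nu=r\|A-C\|_r\le\frac34\mu$. Under $P$, define

$$X=r(1-C/A)=r(1-e^{-L/r}).$$

Then $\mathbb E|X|^r\le\nu^r$.

Let $h(s)=\int(A+s(C-A))^r$. We have $h(0)=h(1)=1$ and $h'(0)=-\mathbb EX$. For $s\in[0,1]$ we have $\|A+s(C-A)\|_r\le1$, so Hölder's inequality gives

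$$h''(s)=r(r-1)\int(A+s(C-A))^{r-2}(C-A)^2\le\nu^2.$$

Taylor's formula now yields $\mathbb EX\le\nu^2/2$.

We compare $Z$ with $X$ in two cases.

- If $L\ge0$, then $X\ge r(1-e^{-Z/r})\ge Z-Z^2/(2r)\ge\frac34Z$.
- If $L<0$, then $X\le Z<0$ and $Z=-r\ln(1-X/r)\le X+X^2/(2r)$.

In both cases $|Z|\le\frac43|X|$ and $Z\le X+X^2/2$. Hence $\mathbb E|Z|^r\le\mu^r$ and $\mathbb EZ\le\nu^2\le\mu^2$.

The function $t\mapsto(1-e^{-tL})/t$ is nonincreasing for $t>0$, so $1-e^{-L/2}\le X/2$. Taking expectations gives $1-\int\sqrt{PQ}\le\nu^2/4\le\mu^2/2$. □

*Proof of Lemma 4.* For the first claim we may assume $\mu\le1$. Integrating out the steps from last to first and applying Lemma 3, the affinity $\int\sqrt{PQ}$ of the two transcripts is at least $(1-\mu^2/2)^K$. The standard inequality $\mathrm{TV}^2\le1-(\int\sqrt{PQ})^2$ gives $\mathrm{TV}^2\le K\mu^2$.

For the second claim put

$$\tau=\varepsilon/2,\qquad\Delta=K(\mu/\tau)^r,\qquad\Gamma=e^{-\tau^2/(5K\mu^2)}.$$

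The assumption on $K$ gives $\mu\le\tau$, $\Delta\le\frac15$ and $\Gamma\le1/e$. Define $\lambda$ by $e^{-\lambda\tau}=\max\{\Delta,\Gamma\}$, and let $\rho=e^{\lambda\tau}(\mu/\tau)^r$. Then

$$\lambda\tau\ge1,\qquad K\rho\le1,\qquad5K\lambda^2\mu^2\le\lambda\tau.\tag{4}$$

*One step.* Condition on a history, take $L,Z$ as in Lemma 3, and let $Y=\min\{L,\tau\}$. Then $\mathbb E|Y|^r\le\mu^r$ and $\mathbb EY\le\mu^2$. For $0<c\le\tau$, the convex function $e^{\lambda y}/y^r$ attains its maximum over $[c,\tau]$ at an endpoint. Hence

$$\mathbb E[e^{\lambda Y};\,Y>c]\le e^{\lambda c}(\mu/c)^r+\rho.$$

If $\lambda\mu\le1$, take $c=1/\lambda$. The quadratic $1+z+z^2$ is positive everywhere and is at least $e^z$ for $z\le1$. Since $\lambda\ge1$,

$$\mathbb Ee^{\lambda Y}\le1+\lambda\mu^2+\lambda^2\mu^2+e(\lambda\mu)^r+\rho\le1+5\lambda^2\mu^2+\rho.$$

If $\lambda\mu>1$, take $c=\mu$ to get $\mathbb Ee^{\lambda Y}\le2e^{\lambda\mu}+\rho$. In both cases $\mathbb Ee^{\lambda Y}\le\exp(5\lambda^2\mu^2+\rho)$.

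*All steps.* Let $L_t,Z_t,Y_t$ be these variables at step $t$ under the first process, and let $S=\sum_tY_t$. Iterated conditioning and (4) give $\mathbb Ee^{\lambda S}\le e^{\lambda\tau+1}$. Since $z_+\le e^{\lambda z-1}/\lambda$,

$$\mathbb E(S-\varepsilon)_+\le e^{-\lambda\tau}/\lambda\le\tau\max\{\Delta,\Gamma\}.$$

The least valid $\delta$ in this direction is $\mathbb E\,\phi(\sum_tL_t-\varepsilon)$, where $\phi(z)=(1-e^{-z})_+$. The function $\phi$ is subadditive and satisfies $\phi(z)\le\min\{z_+,1\}$. Also $\sum_tL_t=S+\sum_t(L_t-\tau)_+$, and

$$\phi\big((L_t-\tau)_+\big)\le Z_t\,\mathbf 1[Z_t>\tau]\le|Z_t|^r/\tau^{r-1}.$$

Therefore

$$\mathbb E\,\phi\Big(\sum_tL_t-\varepsilon\Big)\le\tau\max\{\Delta,\Gamma\}+\tau\Delta\le\varepsilon\max\{\Delta,\Gamma\}.$$

The other direction follows because $D_r$ is symmetric. □

*Proof of Theorem 1.* By Lemma 2, Lemma 4 applies with $\mu=3\kappa r/m$. □

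### D.3 Proof of Lemma 5

(a) The variance $V$ is at most the mean squared distance to the center of the ball. So $V\le\sigma^2$ and $2e^{-V/(2\sigma^2)}>1$.

(b) Let $h=1-\min\{1,2e^{-V/(2\sigma^2)}\}$. Then $0\le h\le\min\{1,V/(2\sigma^2)\}$. Since $\mathbb EV\le s^2$,

$$\mathbb Eh^2\le\mathbb Eh\le s^2/(2\sigma^2)\le\tfrac12.$$

The passing probability is $(1-\mathbb Eh)/2\ge\frac14$. The conditional bias is $-\mathbb E[h(\bar g-g^\circ)]/(1-\mathbb Eh)$. By Cauchy–Schwarz its norm is at most $2\cdot\frac{s}{\sqrt2\,\sigma}\cdot\frac s{\sqrt r}\le s^2/\sigma$. □

### D.4 Proof of Theorem 2

Fix a set $\Omega\subset\mathbb R^d$ of $M>m$ points at mutual distances greater than $2R$. Replace each output by the point of $\Omega$ within distance $R$ of it, or by $\perp$ if there is none. This post-processing preserves privacy. Below, $o(1)$ refers to $M\to\infty$ with all other parameters fixed.

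**The random stream.** Let $\vartheta=4n\varepsilon$, so that $\vartheta\ge r$ and $n\ge2r$. The Chinese restaurant process with parameter $\vartheta$ builds a random partition one element at a time. After $s$ elements, the next joins a given block of size $j$ with probability $j/(\vartheta+s)$, and starts a new block with probability $\vartheta/(\vartheta+s)$. Multiplying these probabilities shows that a partition of $s$ elements with block sizes $n_1,\dots,n_k$ has probability

$$\frac{\vartheta^k\prod_{l}(n_l-1)!}{\vartheta(\vartheta+1)\cdots(\vartheta+s-1)}.\tag{5}$$

In particular, the law does not depend on the order of the elements [15, Chapter 3].

Draw the rows of $x$ independently, as follows.

1. Choose a uniform set $O\subset[m]$ of size $n$.
2. Partition $O$ by the Chinese restaurant process.
3. Give the blocks, and the set $[m]\setminus O$, distinct uniformly random labels from $\Omega$. Entry $i$ is the label of the set containing $i$.

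The label of $[m]\setminus O$ is $c_t$. Call the other labels in the row *rare*. Every such stream meets the condition in Definition 2.

Let $y$ be the transcript on $x$. Let $N_t$ be the multiplicity of $y_t$ in $x_t$ if $y_t$ is rare in $x_t$, and $0$ otherwise. Let $T$ be the first step with $N_t>0$, with $T=\infty$ and $N_\infty=0$ if there is none. We bound

$$H=\mathbb EN_T=\sum_{t\le K}\mathbb E[N_t;\,T\ge t]$$

from both sides. Note that $\Pr(T<\infty)\le H$.

**Privacy makes $H$ small.** Fix a column $i$. Obtain $x^i$ from $x$ by redrawing entry $i$, in every row with $i\in O$, from its conditional law given $O$ and the other entries. A rare label that occurs $j\ge1$ times among the other entries is drawn with probability $j/(\vartheta+n-1)$. A label that does not occur among them is drawn with probability at most $1/(M-m)$. The pair $(x,x^i)$ is exchangeable, and $y$ is independent of $x^i$ given $x$.

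Let $E(x,x',y)$ be the event that $y_t$ is rare in $x_t$ or in $x'_t$ for some $t$, and that $y_t=x_{t,i}$ at the first such $t$. Let $y'$ be the transcript on $x^i$. Applying privacy conditionally on $(x,x^i)$, and then exchangeability,

$$\Pr E(x,x^i,y)\le e^\varepsilon\Pr E(x,x^i,y')+\delta=e^\varepsilon\Pr E(x^i,x,y)+\delta.$$

With probability at least $1-K/(M-m)$, no $y_t$ equals a redrawn label that is absent from $x_t$. On this event, the first step in the definition of both $E(x,x^i,y)$ and $E(x^i,x,y)$ is $T$. Hence

$$\Pr(T<\infty,\ y_T=x_{T,i})\le e^\varepsilon\Pr(T<\infty,\ y_T=x^i_{T,i})+\delta+o(1).\tag{6}$$

Sum (6) over $i$. The left sides add up to $H$. For the right sides, condition on $(x,y)$ with $T<\infty$, and let $O$ be the outlier set of row $T$. Then

$$\sum_i\Pr(y_T=x^i_{T,i}\mid x,y)\le\sum_{i\in O}\frac{N_T-\mathbf 1[x_{T,i}=y_T]}{\vartheta+n-1}+\frac n{M-m}=\frac{(n-1)N_T}{\vartheta+n-1}+o(1).$$

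Since $\frac{n-1}{\vartheta+n-1}\le\frac1{1+4\varepsilon}$ and $e^\varepsilon\le1+2\varepsilon$, we get $H\le\frac{1+2\varepsilon}{1+4\varepsilon}H+m\delta+o(1)$. Therefore

$$\tfrac{2\varepsilon}5H\le m\delta+o(1).\tag{7}$$

**Responsiveness makes $H$ large.** Fix $t$, and condition on the algorithm's coins and the earlier rows. This determines whether $T\ge t$, and makes step $t$ a deterministic decision tree on the independent row $x_t$. Each leaf is the event that certain fixed positions hold certain fixed values.

Consider a leaf that reads $s\le r$ distinct positions and outputs $z\in\Omega$. If $z$ is not among the values read, then by symmetry of the labels, $c_t=z$ has conditional probability at most $1/(M-r)$. Such leaves contribute $o(1)$ in total to the probability of success.

Suppose instead that $z$ was read $j\ge1$ times. Compare two events:

- $G$: the leaf is reached and $c_t=z$.
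- $G'$: the leaf is reached and all $s$ positions lie in $O$.

The probability of each is a product of three factors, for the membership of the $s$ positions in $O$, the partition of those in $O$, and the labels. The label factors are equal, since both events prescribe the same number of distinct labels. By (5),

$$\frac{\Pr(G')}{\Pr(G)}=\prod_{l=0}^{j-1}\frac{n-s+j-l}{m-n-l}\cdot\frac{\vartheta\,(j-1)!}{\prod_{l=s-j}^{s-1}(\vartheta+l)}\ \ge\ \Big(\frac n{2m}\Big)^j\,\frac{\vartheta\,(j-1)!}{(2\vartheta)^j}.$$

Given $G'$, the label $z$ is rare, and each of the other $n-s$ outliers carries it with probability $j/(\vartheta+s)$. So

$$\mathbb E[N_t\mid G']=j\,\frac{\vartheta+n}{\vartheta+s}\ge\frac{jn}{2\vartheta}.$$

Multiplying, and using $\vartheta=4n\varepsilon$ and $j\le r\le16m\varepsilon$,

$$\mathbb E[N_t;\,G']\ge\frac n2\,\frac{j!}{(16m\varepsilon)^j}\Pr(G)\ge b\Pr(G),\qquad\text{where } b=\frac n2\,\frac{r!}{(16m\varepsilon)^r}.$$

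Sum over leaves, average over the conditioning on $\{T\ge t\}$, and sum over $t$. Responsiveness and $\Pr(T<\infty)\le H$ give

$$H\ge b\sum_{t\le K}\Pr(\text{step }t\text{ is a success},\ T\ge t)-o(1)\ge bK(a-H)-o(1).$$

Hence

$$H\ge\frac{abK}{1+bK}-o(1)\ge\frac a2\min\{1,bK\}-o(1).$$

Substituting this in (7) and letting $M\to\infty$ yields $\delta\ge\frac{a\varepsilon}{5m}\min\{1,bK\}$, which is the claim. □

### D.5 Proof of Corollary 1

(a) Let $n=\lfloor m/(4r)\rfloor$, and consider a row with at most $n$ outliers. Algorithm 1 passes the ceiling coin with probability $\frac12$. It then draws only copies of $c_t$, so that $V=0$, with probability at least $1-rn/m\ge\frac34$. Its noise has norm at most $2\sigma\sqrt d$ with probability at least $\frac34$, by Markov's inequality. So it is $(r,\frac14,n)$-responsive.

The assumption on $K$ makes the exponential term in Theorem 1(b) at most $(m\varepsilon)^{-r}$, which is below the first term. This proves the upper bound.

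For the lower bound, $n\ge m/(8r)\ge2r/\varepsilon$, so Theorem 2 gives

$$\delta^*\ge\min\left\{\frac\varepsilon{20m},\ \frac{K\varepsilon\,r!}{320\,r\,(16m\varepsilon)^r}\right\}.$$

Now use $r!\ge(r/e)^r$, $320r\le26^r$ and $16\cdot26\,e<1200$.

(b) For $r=\lceil u+v\rceil$, the first term in Theorem 1(b) is $O(m^{u-r})=o(m^{-v})$. The second is $\exp(-\Omega(m^{2-u}))=o(m^{-v})$. For $r<u+v$, Theorem 2 gives $\delta=\Omega(\min\{m^{-1},m^{u-r}\})$, which exceeds $m^{-v}$ for large $m$. □
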